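\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\la}{\langle\lambda\rangle}

\title[Neural operators for singular SPDEs]{Deep neural operators of nearly optimal size for singular stochastic PDEs}
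\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the renormalized solution operators of a large class of singular stochastic PDEs are approximated, with high probability, by ReLU branch--trunk networks of polynomial size that receive only linear measurements of the data. The class contains generalized KPZ systems, in the full subcritical regime when $d\ge2$, and the dynamical $\Phi^4_2$ and $\Phi^4_3$ models. For generalized KPZ systems in $d\ge2$ with Gaussian forcing of regularity $\alpha-2$, uniform accuracy $\eps$ is reached with depth $O(\log^2(1/\eps))$ and $O(\eps^{-(d+2)/\alpha-\kappa})$ parameters, for every $\kappa>0$. The exponent $(d+2)/\alpha$ is optimal for each nondegenerate equation. For unknown coefficients, $O(\eps^{-\kappa})$ training samples suffice. The networks implement a Picard iteration whose counterterms involve several preceding iterates. As an application, we obtain the optimal exponent $6$ for generalized KPZ equations with space--time white noise in one dimension.
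\end{abstract}
\maketitle

\section{Introduction}

A neural operator for a stochastic partial differential equation (SPDE) receives finitely many measurements of the initial condition and the forcing, and returns an approximate solution path. Du, Feng and Wang \cite{DFW} showed that linear measurements are enough for heat equations with a Lipschitz reaction term and additive, distribution-valued Gaussian forcing. Their work leaves two basic questions. First, their bound on the network size is exponential in a power of $1/\eps$. Second, their proof needs the solution to be continuous in the forcing. This fails for singular equations such as KPZ and $\Phi^4_3$, for which they regard polynomial or renormalized input features as indispensable.

We show that singular equations require neither such features nor exponentially large networks. Consider the system
\begin{equation}\label{eq:spde}
 \partial_tu-\Delta u=f(u,\nabla u)+\sigma(u)\eta
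 \quad\text{on }(0,T]\times\T^d,\qquad u(0)=u_0,
\end{equation}
where $\eta$ is a stationary Gaussian field of parabolic regularity just below $\alpha-2$. We treat generalized KPZ systems, where $\alpha>0$ and $f$ is at most quadratic in $\nabla u$, and a class of polynomial equations with distribution-valued solutions. Let $\cS(u_0,\eta)$ be the renormalized solution. Since it may explode, we stop it at the time $T_R\le T$ when its norm first exceeds an arbitrary level $R$. For each $p>0$ we construct ReLU networks
\begin{equation}\label{eq:onet}
 \Psi(u_0,\eta)(t,x)=\sum_{\ell=1}^{N_1}a_\ell\big(c^x_J(u_0),c_J(\eta)\big)\,q_\ell(t,x),
\end{equation}
whose inputs $c_J^x(u_0)$ and $c_J(\eta)$ are Fourier coefficients, such that
\begin{equation}\label{eq:intro}
 \PP\Big(\sup_{u_0\in\cG_0}\ \sup_{t\le T_R}\|\cS(u_0,\eta)(t)-\Psi(u_0,\eta)(t)\|_Y\le\eps\Big)\ge1-p .
\end{equation}
Here $\cG_0$ is a H\"older ball, and $Y=L^\infty$ for generalized KPZ systems. The branch network consists of $O(\log(1/\eps))$ Fourier blocks with a bounded number of channels. The total number of nonzero parameters has the following order, where $\kappa>0$ is arbitrary.

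\begin{center}
\begin{tabular}{llll}
\toprule
Equation & Sufficient & Necessary & Theorems\\
\midrule
generalized KPZ, $d\ge2$, $0<\alpha\le1$ & $\eps^{-(d+2)/\alpha-\kappa}$ & $\eps^{-(d+2)/\alpha}$ & \ref{thm:main}, \ref{thm:lower}\\
generalized KPZ, $d=1$, white noise & $\eps^{-6-\kappa}$ & $\eps^{-6}$ & \ref{thm:kpz}\\
generalized KPZ, $d=1$, $1/4<\alpha\le1$ & polynomial & $\eps^{-3/\alpha}$ & \ref{thm:main}, \ref{thm:lower}\\
$P(\Phi)_2$ and $\Phi^4_3$ & polynomial & & \ref{thm:main}\\
\bottomrule
\end{tabular}
\end{center}

The lower bounds hold for every individual equation with nondegenerate noise, including the linear heat equation. Thus, in the first two rows, renormalization has no cost at the level of exponents, although the number of counterterms is unbounded as $\alpha\downarrow0$. Only $O(\eps^{-\kappa})$ shared weights encode the coefficients and the renormalization constants. As a result, $O(\eps^{-\kappa})$ samples are enough to learn the operator (Corollary~\ref{cor:samples}).

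The main obstacle is stability. Once the noise is truncated at scale $\delta$, the equation has coefficients that diverge like powers of $1/\delta$. A classical contraction estimate then holds only on polynomially short time intervals, and Gronwall's inequality amplifies errors by $\exp(\delta^{-c})$. We use a Picard iteration in which the counterterms are \emph{delayed}. For multiplicative noise, it begins with
\[
 (\partial_t-\Delta)v^{i+1}=\sigma(v^i)\eta_\delta-C_\delta\,\sigma'(v^i)\,\sigma(v^{i-1})+\cdots .
\]
Each step is a pointwise map followed by a heat solve, which is the form of a neural operator layer. The iteration is also the exact reconstruction of the Picard iteration in a regularity structure. It therefore contracts, and tolerates bounded errors, uniformly in $\delta$.

Two further estimates give the optimal exponent. By solving the equation in a structure designed for a much rougher noise, we make the truncation error almost $\delta^\alpha$. We also show that all iterates are smooth at scale $\delta$, so that a grid only slightly finer than $\delta$ resolves them.

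Unlike the heat-equation theorem in \cite{DFW}, our results assume smooth coefficients and stationary forcing, and they hold with high probability rather than in moments. We make no claim about the running time of training.

\subsection{Related literature}

The form \eqref{eq:onet} is that of DeepONet \cite{Lu}, and our branch network is built like a Fourier neural operator \cite{Li}. For general Lipschitz operators, algebraic complexity bounds fail in the standard approximation and sampling models \cite{LS,AGM}. Positive results use holomorphy, as in \cite{MMSZ}, or emulate a numerical method, as in \cite{KLM}. The idea of matching layers with Picard steps for classical parabolic equations is taken from \cite{FTO}, and related generalization bounds appear in \cite{TS}. The Fourier encoding and the use of coordinatewise clipping follow \cite{DFW}.

Architectures proposed for rough or singular SPDEs use the mild formulation \cite{SLG}, features from regularity structures \cite{CGW,NORS}, or chaos expansions \cite{ShiW}. The experiments in \cite{ShiF} show that a Fourier neural operator fed with raw noise increments is competitive on KPZ, $\Phi^4_2$ and $\Phi^4_3$. The theory there concerns the information retained by the input layer at a fixed discretization. We know of no earlier polynomial bound on the size of a network approximating the renormalized limit.

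Our analytic input is the theory of regularity structures \cite{H,BHZ,CH,BCCH,HS}. Lattice approximations of particular singular equations are studied in \cite{HM,BN}. Improving a convergence rate by working in a rougher topology is a device from rough path theory \cite{FR}. The sharp strong rate for regularizations of the KPZ equation is the subject of \cite{GHS}, which, like Section~\ref{sec:kpz}, uses an auxiliary regularity structure. For lower bounds on the approximation of It\^o stochastic heat equations, see \cite{DG,MR}.

Section~\ref{sec:pre} fixes the assumptions and constructs the solution map. Section~\ref{sec:enc} contains the reduction to finitely many measurements, the delayed iteration, and the architecture. The upper and lower bounds are proved in Section~\ref{sec:app}, and Section~\ref{sec:kpz} treats white noise in one dimension.

\section{Preliminaries}\label{sec:pre}

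\subsection{Fourier cutoffs and Gaussian forcing}

Let $d\ge1$, $D=d+2$, $\T^d=(\R/2\pi\Z)^d$ and $\Lambda_T=(\R/T\Z)\times\T^d$. As in \cite{DFW}, the forcing is defined on $\Lambda_T$, while the equation is solved forward from $t=0$. For a space--time frequency $\lambda=(\omega,k)$, put $\la=1+|\omega|^{1/2}+|k|$. The length $|\mu|$ of a multi-index counts time derivatives twice. We write $\cC^\beta$ and $\cC^\beta_x$ for the parabolic and spatial Besov spaces $B^\beta_{\infty,\infty}$, and $S(t)=e^{t\Delta}$.

Throughout, $\delta=2^{-J}$. Let $P_J$ be a standard smooth parabolic low-pass multiplier. Its symbol is even, takes values in $[0,1]$, equals one for $\la\le2^J$, and vanishes for $\la\ge C2^J$. Let $P_J^x$ be its spatial analogue. Then $P_J\eta$ is determined by a vector $c_J(\eta)$ of $O(\delta^{-D})$ real Fourier coefficients, and $P^x_Ju_0$ by a vector $c^x_J(u_0)$ of $O(\delta^{-d})$ coefficients.

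For a centered stationary Gaussian field $\xi$ on $\Lambda_T$ with finitely many components, define
\[
 [\xi]_\alpha^2=\sup_\lambda\la^{2\alpha+D-4}\,\E|\widehat\xi(\lambda)|^2 .
\]
Let $K$ be the compactly supported truncation of the heat kernel from \cite[Section~5]{H}. If $\alpha>-d/2$ and $a<\alpha$, the usual Gaussian estimates on Littlewood--Paley blocks give
\begin{equation}\label{eq:gauss}
 \E\Big(\|\xi\|_{\cC^{a-2}}+\sup_t\|K*\xi(t)\|_{\cC_x^a}\Big)^q\le C_q[\xi]_\alpha^q,\qquad 1\le q<\infty .
\end{equation}
Space--time white noise corresponds to $\alpha=1-d/2$.

\subsection{The class of equations}

The unknown $u$ has finitely many components. Set $\alpha_1=1/4$, and $\alpha_d=0$ for $d\ge2$.

\begin{assumption}\label{ass}
The forcing $\eta$ is centered, stationary and Gaussian, $[\eta]_\alpha<\infty$, and one of the following holds.
\begin{enumerate}
\item[(A)] $\alpha_d<\alpha\le1$, $\sigma$ is smooth, and $f$ is a polynomial of degree at most two in $\nabla u$ whose coefficients are smooth functions of $u$.
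\item[(B)] $d\ge2$, $-1<\alpha\le0$, $\sigma$ is constant, and $f$ is a polynomial. Each of its monomials, of degree $i$ in $u$ and $j$ in $\nabla u$, satisfies $i\alpha+j(\alpha-1)>-2$.
\end{enumerate}
The initial data belong to $\cG_0=\{u_0:\|u_0\|_{\cC_x^\alpha}\le M\}$.
\end{assumption}

Case (A) contains the KPZ equation, heat equations with multiplicative noise, and the geometric equations of \cite{BGHZ}. Case (B) contains $P(\Phi)_2$, with $\alpha=0$, and $\Phi^4_3$, with $\alpha=-1/2$.

Let $b<a<\alpha$ with $a$ irrational. In case (A), we call $(a,b)$ \emph{admissible} if $a>\alpha_d$ and $b>0$. In case (B), we require $b>-1$ and $ib+j(b-1)>-2$ for every monomial of $f$.

\subsection{Results from regularity structures}

Fix an admissible pair. We use the reduced regularity structure of \cite{BHZ}, truncated at a large degree, with one kernel type and with noise symbols $\Xi$ of degree $a-2$. In case (A), a node carries any number of undifferentiated kernel edges, together with either one noise or at most two differentiated kernel edges. In case (B), it carries either a noise alone, or $i$ undifferentiated and $j$ differentiated edges with $ia+j(a-1)>-2$. These rules are subcritical and complete.

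In case (A), a tree with $n$ noises has degree
\begin{equation}\label{eq:degree}
 |\tau|=na-2+\sum_{o}(w_o-l_o+|\mu_o|).
\end{equation}
The sum runs over the nodes, $\mu_o$ is the polynomial decoration, and $l_o$ counts the outgoing differentiated edges. We set $w_o=0$ at nodes with a noise and $w_o=2$ elsewhere, so each summand is nonnegative. Hence every tree other than a noise has degree at least $2a-2$. In case (B), every such tree has degree greater than $-2$. In both cases,
\begin{equation}\label{eq:variance}
 \text{all trees other than noises have degree above $-D/2$ and above the noise degrees.}
\end{equation}

For a smooth stationary Gaussian field $\xi$, let $Z(\xi)=(\Pi,\Gamma)$ be its BPHZ model, with renormalization constants $c(\tau)$ indexed by the trees of negative degree. For periodic models, $\tn{Z}$ denotes the model norm on a fixed neighborhood of $[0,T]\times\T^d$ plus the two norms in \eqref{eq:gauss}. The corresponding distance is $\tn{Z;\bar Z}$.

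Fix $\gamma<2$ sufficiently close to $2$, and let $I=[s,s']\subset[0,T]$. Given $\bar v\in\cC^b_x$ and $r\in L^\infty(I\times\T^d)$, let $\Phi_{Z,\bar v,r}$ be the lift to the space $\mathcal D^{\gamma,b}$ of \cite[Section~6]{H} of the map
\[
 u\longmapsto S(t-s)\bar v+\int_s^tS(t-t')\big[f(u,\nabla u)+\sigma(u)\xi+r\big](t')\,dt' .
\]
The terms containing $\bar v$ and $r$ are lifted by Taylor expansion. This is possible for bounded $r$ because $\gamma<2$. We write $\cR$ for reconstruction, and include $\sup_{t\in I}\|\cR U(t)\|_{\cC^b_x}$ in the norm $\tn{U}$, and likewise in the distance $\tn{U;\bar U}$.

The next proposition collects the known results that we use.

\begin{proposition}\label{prop:known}
The following statements hold.
\begin{enumerate}
\item[(i)] Let $a_1>a$. Let $\xi$ be a smooth centered stationary Gaussian field on $\R^{1+d}$ with spectral density at most $A^2\la^{4-2a_1-D}$. On each compact set, every moment of the model norm of $Z(\xi)$ has a bound that depends on $\xi$ only through $A$.

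\item[(ii)] For each $B$ there are $B',C,t_0>0$ with the following property. If $|I|\le t_0$, $\tn Z\le B$, $\|\bar v\|_{\cC^b_x}\le B$ and $\|r\|_\infty\le1$, then $\Phi_{Z,\bar v,r}$ preserves the ball $\tn U\le B'$. For two such sets of data, and $U_1,U_2$ in the respective balls,
\begin{equation}\label{eq:contract}
 \tn{\Phi_1(U_1);\Phi_2(U_2)}\le\tfrac12\tn{U_1;U_2}
 +C\big(\tn{Z_1;Z_2}+\|\bar v_1-\bar v_2\|_{\cC^b_x}+\|r_1-r_2\|_\infty\big).
\end{equation}

\item[(iii)] If $\xi$ is smooth and $U=\Phi_{Z(\xi),\bar v,r}(U)$, then $u=\cR U$ satisfies $u(s)=\bar v$ and
\begin{equation}\label{eq:ren}
 (\partial_t-\Delta)u=f(u,\nabla u)+\sigma(u)\xi+\sum_{|\tau|<0}c(\tau)\Upsilon_\tau+r .
\end{equation}
Up to a symmetry factor, $\Upsilon_\tau$ is a product of one factor for each node $o$, with indices contracted along the edges. This factor is $\sigma$ if $o$ carries a noise and $f$ otherwise. It is differentiated in $u$ or $\nabla u$ once for each outgoing kernel edge, according to the type of that edge, and then by the total derivative $\partial^{\mu_o}$.

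\item[(iv)] For smooth $\xi$ and $|\tau|<0$, the difference $(\Pi_z\tau)(z)-c(\tau)$ is a fixed linear combination of terms $c(\tau')(\Pi_z^\times\tau'')(z)$ with $|\tau'|+|\tau''|=|\tau|$. Here $\tau'$ is either empty, with degree $0$ and $c(\tau')=1$, or a negative tree with fewer edges than $\tau$. The map $\Pi^\times_z$ is multiplicative and agrees with $\Pi_z$ on noises, monomials and planted trees.
\end{enumerate}
\end{proposition}

Part (i) is the uniform BPHZ bound of \cite[Theorem~2.33 and Sections~5,~7]{HS}. It applies by \eqref{eq:variance}, since the Gaussian Poincar\'e inequality gives the spectral gap condition with Sobolev exponent $a_1-2+D/2$. Part (ii) is the estimate in the proof of \cite[Theorem~7.8]{H}; see also \cite[Section~3]{HP} for compositions and \cite[Section~9.4]{H} for the additive noise in case (B). The weight of the nonlinearity at the initial time is $2b-2$ in case (A) and $\min(ib+j(b-1))$ in case (B). Both exceed $-2$, as required there.

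Part (iii) is the renormalized equation of \cite{BCCH}; see also \cite[Theorem~9]{BB}. Its proof is pointwise and places no constraint on the polynomial part of $U$, which is where $r$ enters the fixed point problem. Part (iv) is the recursive formula of \cite[Sections~3,~4]{Br}, evaluated at the base point. These results also allow noise components of different degrees, which we use only in Section~\ref{sec:kpz}.

\begin{lemma}[Power counting]\label{lem:count}
For $|\tau|<0$, the function $\Upsilon_\tau$ depends only on $u$ and $\nabla u$. In case (A), it is a sum of terms $g(u)(\nabla u)^j$ with $g$ smooth, $j\le1$ and $|\tau|\ge a-2+j$. In case (B), it is a sum of monomials $u^i(\nabla u)^j$ with $|\tau|+ib+j(b-1)>-2$.
\end{lemma}

\begin{proof}
In case (A), the factor at $o$ contains at most $w_o-l_o+|\mu_o|$ derivatives of $u$. A negative tree contains a noise. So \eqref{eq:degree} bounds the total number $j$ of derivatives by $|\tau|+2-a<2$.

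In case (B), give $\partial^\mu u$ the weight $b-|\mu|$. Let $w>-2$ be a lower bound for the weights of the monomials of $f$. If $\Upsilon_\tau\neq0$, then the noise nodes of $\tau$ have no kernel edges and no decoration. Suppose that $\tau$ has $n$ noise nodes and $n'$ other nodes. We may assume $n'\ge1$, since $c(\Xi)=0$. Consider the sum of $|\tau|$ and the weight of a monomial of $\Upsilon_\tau$. Each of the $n+n'-1$ kernel edges contributes $2-b$ to it, and polynomial decorations contribute zero. The sum is therefore at least
\[
 n'w+(n+n'-1)(2-b)+n(a-2)\ge w+(n'-1)(w+2-b)>-2 .
\]
All weights are negative and $|\tau|<0$, so no derivative of order two or more can occur.
\end{proof}

\subsection{Dependence on the noise and the solution map}

\begin{lemma}\label{lem:noise}
Let $a<a_1\le\alpha$ and $0<\epsilon\le1$. Let $\xi,\xi'$ be jointly stationary centered Gaussian trigonometric polynomials on $\Lambda_T$ with $[\xi]_{a_1}\le A$ and $[\xi']_{a_1}\le A\epsilon$. Then, for $1\le q<\infty$,
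\[
 \E\tn{Z(\xi)}^q\le C_{A,q},\qquad
 \E\sup_{0\le\theta\le1}\tn{Z(\xi+\theta\xi');Z(\xi)}^q\le C_{A,q}\,\epsilon^q .
\]
\end{lemma}

\begin{proof}
Along a line of noises $\xi+\theta\zeta$, the BPHZ model is a polynomial in $\theta$. Its degree is bounded by a number $n_*$ that depends only on the structure. Also, the model norm is a seminorm on the linear space of pairs $(\Pi,\Gamma)$.

We first transfer Proposition~\ref{prop:known}(i) to the torus. Let $Q(z)=\sum_\lambda Q_\lambda e^{i\lambda\cdot z}$ be the covariance of $\xi$. Take an even $\chi\in C_c^\infty(\R^{1+d})$ equal to one on a large ball. If $\xi$ has $n_0$ components, put
\[
 g=n_0\sum_\lambda\operatorname{diag}(Q_\lambda)\,|\widehat\chi(\cdot-\lambda)| .
\]
Then $g$ decays rapidly, $g\le CA^2\la^{4-2a_1-D}$, and $-g\le\widehat{\chi Q}\le g$ as matrices. Let $\zeta$ be an independent stationary Gaussian field on $\R^{1+d}$ with spectral density $g$. For $\theta\ge1$, the field $\xi+\theta\zeta$ has the same law on a large ball as the field with spectral density $\widehat{\chi Q}+\theta^2g$. Since $K$ has compact support, the model norm and the constants depend only on the noise in such a ball. Proposition~\ref{prop:known}(i) thus applies for $\theta=1,\dots,n_*+1$. Polynomial extrapolation to $\theta=0$, together with \eqref{eq:gauss}, proves the first bound.

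For the second, Lagrange interpolation in the variable $\epsilon\theta$ gives
\[
 \sup_{0\le\theta\le1}\tn{Z(\xi+\theta\xi');Z(\xi)}\le C\epsilon\sum_{i=0}^{n_*}\tn{Z(\xi+i\epsilon^{-1}\xi')} .
\]
The first bound applies to each term, with $(n_*+1)A$ in place of $A$.
\end{proof}

Write $Z_J=Z(P_J\eta)$, and let $c_J(\tau)$ be its constants. We have $[(P_{J+1}-P_J)\eta]_{a_1}\le\delta^{\alpha-a_1}[\eta]_\alpha$. By Lemma~\ref{lem:noise}, $Z_J$ converges to a model $Z$, and
\begin{equation}\label{eq:modelrate}
 \sup_J\big(\tn{Z_J}+2^{J\rho}\tn{Z_J;Z}\big)\ \text{ has all moments, for every }\rho<\alpha-a .
\end{equation}
The same lemma shows that mollification of $\eta$ gives the same limit, so $Z$ is the usual BPHZ model.

Fix once and for all an admissible pair $(a_0,b_0)$, with $2a_0>\alpha$ in case (A). Let $u=\cS(u_0,\eta)$ be the maximal solution obtained by reconstructing the fixed points of $\Phi_{Z,\bar v,0}$ on successive intervals. For $R>0$, set
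\[
 T_R=T\wedge\inf\{t:\|u(t)\|_{\cC_x^{b_0}}>R\},\qquad
 \err(\widehat u)=\sup_{t\le T_R}\|u(t)-\widehat u(t)\|_Y,
\]
where $Y=L^\infty(\T^d)$ in case (A) and $Y=\cC_x^{b_0}$ in case (B). A finite change of renormalization adds a combination of the $\Upsilon_\tau$ to $f$. By Lemma~\ref{lem:count}, our results therefore also cover these other solutions, such as the Cole--Hopf solution of KPZ.

\section{Finite-dimensional encoding and operator architecture}\label{sec:enc}

\subsection{Reduction to finitely many measurements}

The rate in \eqref{eq:modelrate} improves as $a$ decreases. A smaller $a$ creates more negative trees and changes the BPHZ solution. The next lemma compensates for this change.

\begin{lemma}\label{lem:change}
In case (A), let $(a,b)$ be admissible with $b\le b_0$. There is an $\widetilde f$ as in (A) such that, almost surely, the solution for $(\widetilde f,\sigma)$ constructed with $(a,b)$ equals $\cS(u_0,\eta)$ on $[0,T_R]$, for all $u_0\in\cG_0$ and $R>0$.
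\end{lemma}

\begin{proof}
Let $a_-\le a_+$ be the numbers $a$ and $a_0$ in increasing order. The two rules coincide, and a tree that is negative for $a_+$ is negative for $a_-$. Extended by zero, the constants for $a_+$ thus define an element of the renormalization group for $a_-$.

Let $\boldsymbol\Pi_J^\pm$ be the two renormalized lifts of $P_J\eta$, before recentering. By \cite[Theorem~6.18]{BHZ}, the orbit of a stationary lift contains exactly one element whose expectations at the origin vanish on negative trees. The group element leading to it is a fixed polynomial in finitely many expectations of the given lift. Thus $\boldsymbol\Pi_J^-=\boldsymbol\Pi_J^+M_{k_J}$, where $k_J$ is a polynomial in finitely many numbers $\E(\boldsymbol\Pi_J^+\tau)(0)$.

By stationarity, $\E\boldsymbol\Pi_J^+\tau$ is a polynomial function of bounded degree. It converges as a distribution by \eqref{eq:modelrate} for $a_+$, with the structure truncated high enough to contain $\tau$. Hence $k_J$ converges, and so does $k_J^{-1}$.

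The group acts on nonlinearities, and solving with the lift $\boldsymbol\Pi M_k$ and drift $f$ is the same as solving with $\boldsymbol\Pi$ and drift $f+\sum k(\tau)\Upsilon_\tau$ \cite[Section~3]{BCCH}. So the renormalized equation for $(f,\sigma)$ and $a_0$, driven by $P_J\eta$, is also the renormalized equation for $(f_J,\sigma)$ and $a$, where
\[
 f_J=f+\sum_\tau\ell_J(\tau)\Upsilon_\tau
\]
and $\ell_J$ is $k_J$ or $k_J^{-1}$. Let $\widetilde f=\lim f_J$. It is of type (A) by Lemma~\ref{lem:count}.

We may regard the numbers $\ell_J(\tau)$ as additional, constant components of the unknown. Then \eqref{eq:contract} shows that the common classical solutions converge to each of the two limiting solutions while it exists. The limits therefore agree while both exist. Since $b\le b_0$, the second one cannot explode on $[0,T_R]$.
\end{proof}

Define
\begin{equation}\label{eq:rho}
 \rho_*=\alpha-\alpha_d\ \text{ in case (A)},\qquad \rho_*=\alpha-a_0\ \text{ in case (B)} .
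\end{equation}

\begin{proposition}\label{prop:reduce}
Let $0<\rho<\rho_*$. There are an admissible pair $(a,b)$ with $\alpha-b>\rho$ and $\cC^b_x\subset Y$, and a drift $\widetilde f$ of the same type as $f$, with the following property. Let $u_J$ solve \eqref{eq:ren} for this pair and drift, with $\xi=P_J\eta$, $r=0$ and $u_J(0)=u_0$. For all $R,p>0$ there are $B,J_0$ and an event of probability at least $1-p$ on which
\[
 \tn{Z_J}\le B,\qquad \sup_{t\le T_R}\|u_J(t)\|_{\cC^b_x}\le B,\qquad
 \sup_{t\le T_R}\|u(t)-u_J(t)\|_{\cC^b_x}\le B\delta^\rho
\]
for all $J\ge J_0$ and $u_0\in\cG_0$.
\end{proposition}

\begin{proof}
In case (B), keep $(a_0,b_0)$ and $f$. In case (A), take an irrational $a\in(\alpha_d,\alpha-\rho)$ and $0<b<\min\{a,b_0\}$, and apply Lemma~\ref{lem:change}. Choose an event of probability at least $1-p$ on which the random variable in \eqref{eq:modelrate} is bounded.

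On $[0,T_R]$ we have $\|u(t)\|_{\cC^b_x}\le C(R+M)$. Divide $[0,T]$ into intervals on which Proposition~\ref{prop:known}(ii) applies to these models and to data of norm $C(R+M)+1$. Consider an interval starting at $s\le T_R$, with $\|u(s)-u_J(s)\|_{\cC^b_x}\le1$. Applied to the two fixed points, \eqref{eq:contract} bounds the error on it by $C(\delta^\rho+\|u(s)-u_J(s)\|_{\cC^b_x})$. The number of intervals does not depend on $J$, so induction proves the claim for large $J$.
\end{proof}

From here until Theorem~\ref{thm:main}, we fix such a pair $(a,b)$ and write $f$ for $\widetilde f$.

\subsection{Picard iteration with delayed counterterms}

\begin{lemma}\label{lem:constants}
For every negative tree, $|c_J(\tau)|\le C\delta^{|\tau|}$.
\end{lemma}

\begin{proof}
The constants are deterministic, so we may use a realization with $\sup_J\tn{Z_J}<\infty$. We claim that the model $Z_J$ satisfies
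\begin{equation}\label{eq:point}
 |(\Pi_0\tau)(0)|\le C\delta^{|\tau|}
\end{equation}
for every tree. This is clear for the unit, and the left side vanishes if $|\tau|>0$.

Let $|\tau|<0$. The function $\Pi_0\tau$ is built from $P_J\eta$ and polynomials by finitely many products, convolutions and linear combinations. It is thus a finite sum of polynomials times exponentials $e^{i\lambda\cdot z}$ with $\la\le C2^J$. Consequently $(\Pi_0\tau)(0)=(\Pi_0\tau)(\varphi^\delta)$. Here $\varphi$ is a fixed Schwartz function whose Fourier transform equals one on a large ball, and $\varphi^\delta$ is its parabolic rescaling.

For any $N$, we can write $\varphi^\delta=C_N\sum_{j\ge0}2^{-jN}\varphi_j$, where $\varphi_j$ is a normalized test function at scale $2^j\delta$. If $2^j\delta\le1$, the model bound gives $|(\Pi_0\tau)(\varphi_j)|\le C\delta^{|\tau|}$. For larger scales, use a partition of unity and $\Pi_0=\Pi_z\Gamma_{z0}$. By periodicity, $\Gamma_{z0}$ is a product of $O(1+|z|)$ bounded unipotent triangular matrices, so it grows polynomially. This gives the bound $C(2^j\delta)^{N_0}$ with $N_0$ fixed. Taking $N>N_0$ proves \eqref{eq:point}.

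By multiplicativity, \eqref{eq:point} also holds for $\Pi_0^\times$. The lemma now follows from Proposition~\ref{prop:known}(iv), by induction on the number of edges.
\end{proof}

The \emph{height} of a node is the number of kernel edges between it and the root. Let $L$ be the largest height in a negative tree. Consider a sequence of functions $(v^i)$ with $v^i=0$ for $i\le0$. Define $\Upsilon_\tau^{(i)}$ in the same way as $\Upsilon_\tau$, but evaluate the factor of each node of height $l$ at $v^{i-l}$. Set $\Upsilon_\tau^{(i)}=0$ if $\tau$ has a node of height greater than $i$. Put
\begin{equation}\label{eq:A}
 A_i=f(v^i,\nabla v^i)+\sigma(v^i)P_J\eta+\sum_{|\tau|<0}c_J(\tau)\Upsilon^{(i)}_\tau .
\end{equation}
Then $A_i$ is a smooth pointwise function of
\[
 y^i=(v^i,\nabla v^i,\dots,v^{i-L},\nabla v^{i-L},P_J\eta),
\]
and this function is the same for all $i\ge L$. The power counting of Lemma~\ref{lem:count} applies unchanged to $\Upsilon^{(i)}_\tau$.

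\begin{lemma}\label{lem:delay}
Let $V^0=0$ and $V^{i+1}=\Phi_{Z_J,\bar v,r^i}(V^i)$, with bounded functions $r^i$. Then $v^i=\cR V^i$ satisfy
\[
 (\partial_t-\Delta)v^{i+1}=A_i(y^i)+r^i,\qquad v^{i+1}(s)=\bar v .
\]
\end{lemma}

\begin{proof}
The vector $(V^0,\dots,V^{i+1})$ is a fixed point for a larger system of the same type. Component $0$ of this system has zero coefficients and zero data. Component $j+1$ has coefficients $f(v^j,\nabla v^j)$ and $\sigma(v^j)$. The kernel and the noise are unchanged, and hence so are the model and its constants.

Apply Proposition~\ref{prop:known}(iii) to component $i+1$. The root factor depends only on $v^i$, so every edge leaving the root selects component $i$. The coefficients of that component depend only on $v^{i-1}$. Continuing in this way, a node of height $l$ uses the coefficients of component $i+1-l$. They are evaluated at $v^{i-l}$ for $l\le i$, and vanish for $l=i+1$. This gives \eqref{eq:A}.
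\end{proof}

\subsection{Grids and pointwise networks}

Fix $\nu\in(0,1)$ and an even integer $m$ with $\nu m\ge5$. Let $h$ be a negative power of $3$ with $h\asymp\delta^{1+\nu}$. We use $1/h$ equally spaced points in each spatial direction. We divide $[0,T]$ into $h^{-2}$ equal cells, each with $m+1$ equally spaced nodes including its endpoints. Let $I_h$ denote trigonometric interpolation in space combined with interpolation of degree $m$ on each time cell.

For functions that are smooth on each cell, define
\[
 \|g\|_m=\max_{|\mu|\le m}\delta^{|\mu|}\|\partial^\mu g\|_\infty,\qquad
 |v|_*=\max_{b<|\mu|\le m+1}\delta^{|\mu|-b}\|\partial^\mu v\|_\infty ,
\]
with time derivatives taken inside the cells. Note that $|v|_*$ includes $\mu=0$ exactly in case (B).

\begin{lemma}\label{lem:interp}
On any union of cells, and for any nodal values $e$,
\[
 \|I_hg\|_m\le CJ^d\|g\|_m,\qquad \|g-I_hg\|_\infty\le CJ^d\delta^{\nu m}\|g\|_m,\qquad
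 \|I_he\|_m\le CJ^d\delta^{-\nu m}\max|e| .
\]
\end{lemma}

\begin{proof}
Let $\mathsf I$ be one of the one-dimensional interpolation operators, with mesh $h'$ and Lebesgue constant $\mathsf L$. Then $\mathsf L\le CJ$ in space and $\mathsf L\le C$ in time. For $1\le j\le m$, a de la Vall\'ee Poussin mean or a Taylor polynomial gives a function $g'$ with $\mathsf Ig'=g'$ and
\[
 \|g-g'\|_\infty\le C(h')^j\|\partial^jg\|_\infty,\qquad \|\partial^jg'\|_\infty\le C\|\partial^jg\|_\infty .
\]
The Bernstein and Markov inequalities give $\|\partial^j\mathsf Ie\|_\infty\le C\mathsf L(h')^{-j}\max|e|$. Writing $\mathsf Ig=g'+\mathsf I(g-g')$, we obtain
\[
 \|\partial^j\mathsf Ig\|_\infty\le C\mathsf L\|\partial^jg\|_\infty,\qquad
 \|g-\mathsf Ig\|_\infty\le C\mathsf L(h')^j\|\partial^jg\|_\infty .
\]
Apply these bounds one variable at a time. For the error estimate, take $j=m$ in space and $j=m/2$ in time.
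\end{proof}

The \emph{size} of a ReLU network is the number of its nonzero weights and biases, with shared weights counted at each occurrence.

\begin{lemma}\label{lem:relu}
Fix $Q>0$ and a bounded subset of $C^\infty([0,1]^n)$. For large $J$, each function in this subset is uniformly within $\delta^Q$ of a ReLU network of depth at most $CJ$ and size at most $\delta^{-\nu}$. The networks can be taken from a finite set whose cardinality has logarithm at most $CJ^2\delta^{-\nu}$.
\end{lemma}

\begin{proof}
By \cite[Theorem~5]{SH}, a function in a ball of $C^l([0,1]^n)$ is approximated within $\epsilon$ by a network of depth $O(\log(1/\epsilon))$ and size $O(\epsilon^{-n/l}\log(1/\epsilon))$, with parameters in $[-1,1]$. Take $\epsilon=\delta^Q/2$ and $l>Qn/\nu$. Changing each parameter by at most $\vartheta$ changes the output by at most $\vartheta(C\delta^{-\nu})^{CJ}$. We may therefore round to multiples of $2^{-CJ^2}$. The position and value of each nonzero parameter are then described by $O(J^2)$ bits.
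\end{proof}

For a constant $E$ to be chosen, let $\mathcal B$ be the box in the variables $y^i$ given componentwise by
\[
 |v^j|\le E\delta^{\min\{b,0\}},\qquad |\nabla v^j|\le E\delta^{b-1},\qquad |P_J\eta|\le E\delta^{a-2}.
\]
Put $\beta=\min\{a-b,|b|\}>0$, and rescale $\mathcal B$ to the unit cube. We claim that
\begin{equation}\label{eq:scaling}
 \text{$A_i$ becomes a combination of fixed smooth functions with coefficients $O(\delta^{b-2+\beta})$.}
\end{equation}
Indeed, the noise term has coefficient $O(\delta^{a-2})$. In case (A), the terms of $f$ have coefficients $O(\delta^{2b-2})$. By Lemmas~\ref{lem:count} and~\ref{lem:constants}, the counterterms have coefficients $O(\delta^{|\tau|+j(b-1)})=O(\delta^{a-2})$. In case (B), the same lemmas and admissibility give $O(\delta^{-2})$ for both $f$ and the counterterms. This proves \eqref{eq:scaling}.

Apply Lemma~\ref{lem:relu} to $\delta^{2-b}A_i$, and precede each network by the coordinatewise projection onto $\mathcal B$, which is an exact ReLU map. We obtain networks $\cN_0,\dots,\cN_L$ of depth $O(J)$ and size $O(\delta^{-\nu})$ with
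\begin{equation}\label{eq:N}
 \sup_{\mathcal B}|\cN_i-A_i|\le\delta^{\nu m+2},\qquad |\cN_i|\le C\delta^{b-2}\ \text{ everywhere}.
\end{equation}
Set $\cN_i=\cN_L$ for $i>L$.

\subsection{Deep neural operator architecture}

Divide $[0,T]$ into $W$ equal windows, where $W$ is a power of $3$ independent of $J$. Start with $\bar v=P_J^xu_0$. On a window $[s,s']$, set $v^i=0$ for $i\le0$ and perform the $J$ \emph{Fourier blocks}
\begin{equation}\label{eq:block}
 g^i=I_h\big[\cN_i(y^i)\big],\qquad
 v^{i+1}(t)=S(t-s)\bar v+\int_s^tS(t-t')g^i(t')\,dt',\qquad 0\le i<J .
\end{equation}
Put $\widetilde u=v^J$ on this window, and pass to the next one with $\bar v=v^J(s')$. For large $J$, all these functions lie, at each time, in the spatial interpolation space. Finally, expand
\[
 I_h\widetilde u=\sum_{\ell=1}^{N_1}a_\ell\,\phi_\ell,\qquad N_1\le Ch^{-D}.
\]
Each $\phi_\ell$ is a continuous nodal basis function in time, multiplied by $\cos(k\cdot x)$ or $\sin(k\cdot x)$ and by a coordinate vector.

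\begin{lemma}\label{lem:cost}
For large $J$, the map $(c_J^x(u_0),c_J(\eta))\mapsto(a_\ell)_\ell$ is a ReLU network of depth $O(J^2)$ and size $O(J^2\delta^{-\nu}h^{-D})$. Moreover, $|a_\ell|\le\delta^{-4}$ for all $u_0\in\cG_0$ and all $\eta$.
\end{lemma}

\begin{proof}
Since $x=x_+-(-x)_+$, a linear circuit is a ReLU network of comparable size and depth. The nodes form $m+1$ translates of a uniform grid on $\Lambda_T$. So fast Fourier transforms compute the nodal values of $P_J\eta$ with depth $O(J)$ and size $O(Jh^{-D})$.

The linear part of \eqref{eq:block} has the same cost. For a fixed spatial frequency, the Fourier coefficients of $v^{i+1}$ at the cell endpoints obey a scalar recursion $x_{n+1}=\varrho x_n+b_n$. Here $\varrho$ is a fixed number and $b_n$ is a linear combination of $m+1$ Fourier coefficients of $g^i$. Recursive doubling solves this with depth $O(J)$ and size $O(Jh^{-2})$. The values at the interior nodes are linear combinations of $x_n$ and the same $m+1$ coefficients. Inverse transforms then give $v^{i+1}$ and $\nabla v^{i+1}$ on the grid.

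The pointwise part has depth $O(J)$ and size $O(\delta^{-\nu}h^{-D})$. There are $WJ$ blocks, and $O(h^{-D})$ numbers are carried from layer to layer. This gives the stated depth and size.

Lastly, \eqref{eq:N} and the maximum principle give $\|\widetilde u\|_\infty\le\|P^x_Ju_0\|_\infty+CJ^d\delta^{b-2}$. Since $b>-1$, the bound on $a_\ell$ follows.
\end{proof}

\section{Approximation results}\label{sec:app}

\subsection{Function approximation: the trunk network}

\begin{lemma}\label{lem:trunk}
For large $J$, there are ReLU networks $q_\ell$ of depth $O(J)$ and size $O(\delta^{-\nu})$ that define continuous functions on $[0,T]\times\T^d$ and satisfy $\|\phi_\ell-q_\ell\|_\infty\le\delta^5/N_1$.
\end{lemma}

\begin{proof}
For each cell, clip its affine time coordinate to $[0,1]$. A temporal basis function is one of finitely many fixed polynomials in at most two of these clipped coordinates. Next, $\cos(k\cdot x)=\cos(\operatorname{dist}(k\cdot x,2\pi\Z))$. For $x\in[0,2\pi]^d$ and $|k|\le C/h$, this distance is computed exactly by a composition of $O(J)$ tent maps, and it is periodic in $x$. A phase shift treats the sine. Thus $\phi_\ell$ is one of finitely many smooth functions of three bounded, exactly represented variables. Lemma~\ref{lem:relu} applies.
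\end{proof}

\subsection{Functional approximation: the branch network}

\begin{lemma}\label{lem:smooth}
Let $(\partial_t-\Delta)v=g$ on a window, with $v(s)=\bar v$. Then
\[
 |v|_*\le C_0\Big(\sup_t\|v(t)\|_{\cC^b_x}+|\bar v|_*+\delta^{2-b}\|g\|_m\Big),
\]
where $C_0\ge1$ depends only on $d$, $m$ and $b$.
\end{lemma}

\begin{proof}
Let $\mu$ be a spatial multi-index with $b<|\mu|\le m+1$. Apply Duhamel's formula from time $\max\{s,t-\delta^2\}$. If this time is $s$, then $\partial^\mu$ of the free term is bounded by $\delta^{b-|\mu|}|\bar v|_*$. Otherwise, heat smoothing bounds it by $C\delta^{b-|\mu|}\|v(t-\delta^2)\|_{\cC^b_x}$.

In the integral term, put one derivative on the heat kernel. This gives
\[
 C\int_0^{\delta^2}(t')^{-1/2}\,\delta^{1-|\mu|}\|g\|_m\,dt'\le C\delta^{2-|\mu|}\|g\|_m .
\]
For $\mu=0$ the same bound is immediate. Time derivatives are handled on each cell by the identity $\partial_t^jv=\Delta^jv+\sum_{l<j}\Delta^{j-1-l}\partial_t^lg$.
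\end{proof}

\begin{theorem}[Stability of the branch network]\label{thm:branch}
For each $B$, one can choose $W,E,C,J_0$ such that the following holds for $J\ge J_0$. Let $u_0\in\cG_0$ and $T'\le T$. If $\tn{Z_J}\le B$ and $\sup_{t\le T'}\|u_J(t)\|_{\cC^b_x}\le B$, then
\[
 \sup_{t\le T'}\|u_J(t)-\widetilde u(t)\|_{\cC^b_x}\le C\delta^{\alpha-b},\qquad
 \sup_{t\le T'}\|\widetilde u(t)-I_h\widetilde u(t)\|_\infty\le\delta .
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: choice of constants.}
Apply Proposition~\ref{prop:known}(ii) with $B+1$ to obtain $B'$ and $t_0$. Choose $W$ with $T/W\le t_0$. The standard cutoff estimates give
\[
 \|u_0-P_J^xu_0\|_{\cC^b_x}\le CM\delta^{\alpha-b},\qquad |P_J^xu_0|_*\le E_0:=CM,\qquad
 \|P_J\eta\|_m\le CB\delta^{a-2}.
\]
Define $E_{n+1}=C_0(B'+E_n+1)$ for $n<W$. Let $E$ be a sufficiently large multiple of $B+B'+E_W$. None of these constants depends on $J$ or on the networks $\cN_i$.

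Number the windows from $0$. We show by induction that, if window $n$ starts at $s\le T'$, then its initial value satisfies
\begin{equation}\label{eq:outer}
 \|\bar v-u_J(s)\|_{\cC^b_x}\le C_n'\delta^{\alpha-b},\qquad |\bar v|_*\le E_n .
\end{equation}
We have just seen this for $n=0$. Assume it for window $n$. For large $J$, it implies $\|\bar v\|_{\cC^b_x}\le B+1$.

\medskip\noindent\textbf{Step 2: the iterates on one window.}
Define the residual $r^i=g^i-A_i(y^i)$. We prove by induction on $i$ that
\begin{equation}\label{eq:inner}
 v^i=\cR V^i,\qquad \tn{V^i}\le B',\qquad |v^i|_*\le E_{n+1},
\end{equation}
where $V^0=0$ and $V^{i+1}=\Phi_{Z_J,\bar v,r^i}(V^i)$. The case $i=0$ is trivial. Suppose that \eqref{eq:inner} holds up to $i$.

Then $y^i$ takes values in $\mathcal B$. After $\mathcal B$ is rescaled to the unit cube, each component of $y^i$ is bounded in $\|\cdot\|_m$, uniformly in $i$ and $J$. The chain rule and \eqref{eq:scaling} yield
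\[
 \|A_i(y^i)\|_m\le C\delta^{b-2+\beta}.
\]
By Lemma~\ref{lem:interp} and \eqref{eq:N}, for $J$ large,
\begin{align}
 \|g^i\|_m&\le CJ^d\big(\delta^{b-2+\beta}+\delta^2\big)\le\delta^{b-2},\label{eq:g}\\
 \|r^i\|_\infty&\le CJ^d\big(\delta^{\nu m+b-2}+\delta^{\nu m+2}\big)\le\delta .\label{eq:r}
\end{align}
Here we used $\beta>0$, $\nu m\ge5$ and $b>-1$. The threshold for $J$ does not depend on $i$.

By \eqref{eq:r} and Proposition~\ref{prop:known}(ii), $\tn{V^{i+1}}\le B'$. By Lemma~\ref{lem:delay}, $\cR V^{i+1}$ solves the heat equation with source $A_i(y^i)+r^i=g^i$ and initial value $\bar v$. Hence it equals $v^{i+1}$. In particular, $\sup_t\|v^{i+1}(t)\|_{\cC^b_x}\le B'$. Lemma~\ref{lem:smooth} and \eqref{eq:g} now give
\[
 |v^{i+1}|_*\le C_0(B'+E_n+1)=E_{n+1}.
\]
This proves \eqref{eq:inner} for all $i\le J$.

\medskip\noindent\textbf{Step 3: the error.}
Let $U$ be the fixed point of $\Phi_{Z_J,u_J(s),0}$, so that $\cR U=u_J$ on the window. By \eqref{eq:contract}, \eqref{eq:outer} and \eqref{eq:r},
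\[
 \tn{V^{i+1};U}\le\tfrac12\tn{V^i;U}+C(C_n'\delta^{\alpha-b}+\delta).
\]
Since $2^{-J}=\delta$ and $\alpha-b<1$, it follows that $\tn{V^J;U}\le C'_{n+1}\delta^{\alpha-b}$. Together with \eqref{eq:inner}, this gives \eqref{eq:outer} for the next window. It also gives the first assertion, because $W$ is fixed.

Finally, \eqref{eq:inner} implies $\|v^J\|_m\le C\delta^{-1}$. The second assertion follows from Lemma~\ref{lem:interp}.
\end{proof}

\subsection{Operator approximation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\rho_*$ be given by \eqref{eq:rho}. Fix $R,\kappa>0$ and $p\in(0,1)$. There are a constant $C$ and an event $\Omega_p$ of probability at least $1-p$ with the following property. For every $\eps\in(0,1)$ there is a deterministic network $\Psi$ of the form \eqref{eq:onet} such that
\[
 \sup_{u_0\in\cG_0}\ \sup_{t\le T_R}\|\cS(u_0,\eta)(t)-\Psi(u_0,\eta)(t)\|_Y\le\eps\qquad\text{on }\Omega_p .
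\]
The number of measurements, the number of trunk functions, and the total size of the branch and trunk networks are at most
\[
 C\eps^{-(d+2)/\rho_*-\kappa}.
\]
The branch network has at most $C\log(e/\eps)$ Fourier blocks and depth at most $C\log^2(e/\eps)$. The trunk networks have depth at most $C\log(e/\eps)$. In case (A) with $d\ge2$, we have $\rho_*=\alpha$.
\end{theorem}

\begin{proof}
Choose $\rho<\rho_*$ and $\nu>0$ with
\[
 \frac{D(1+\nu)+2\nu}{\rho}\le\frac D{\rho_*}+\kappa .
\]
Take $(a,b)$, $B$ and $\Omega_p$ from Proposition~\ref{prop:reduce}, and apply Theorem~\ref{thm:branch} with $T'=T_R$. Let $\Psi=\sum a_\ell q_\ell$. Lemmas~\ref{lem:cost} and~\ref{lem:trunk} give $\|I_h\widetilde u-\Psi\|_\infty\le\delta$. Both $\cC_x^b$ and $L^\infty$ embed in $Y$. Hence, on $\Omega_p$ and for $t\le T_R$,
\begin{align*}
 \|u-\Psi\|_Y&\le\|u-u_J\|_Y+\|u_J-\widetilde u\|_Y+\|\widetilde u-I_h\widetilde u\|_Y+\|I_h\widetilde u-\Psi\|_Y\\
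 &\le C(\delta^\rho+\delta^{\alpha-b}+\delta)\le C_1\delta^\rho .
\end{align*}
Let $J$ be the smallest integer above the thresholds in these results for which $C_1\delta^\rho\le\eps$. Then $\delta^{-1}\le C\eps^{-1/\rho}$. All three counts are $O(J^2\delta^{-\nu}h^{-D})=O(\delta^{-D(1+\nu)-2\nu})$. The depth bounds are those of Lemmas~\ref{lem:cost} and~\ref{lem:trunk}.
\end{proof}

\begin{remark}\label{rem:global}
Suppose that, almost surely, no solution starting in $\cG_0$ explodes on $[0,T]$. Since $\cG_0$ is compact in $\cC_x^{b_0}$, these solutions are then uniformly bounded, by \eqref{eq:contract}. Taking $R$ large, we may replace $T_R$ by $T$ in Theorem~\ref{thm:main}. This applies to KPZ \cite{GP}, $\Phi^4_2$ \cite{MW2} and $\Phi^4_3$ \cite{MW3}.
\end{remark}

Let $\mathcal H_\eps$ be the class of operators obtained by keeping this architecture and letting the networks inside $\cN_0,\dots,\cN_L$ range over the finite set in Lemma~\ref{lem:relu}. It is specified by the exponents and finitely many size constants. It does not otherwise involve $f$, $\sigma$, the covariance of $\eta$, or the renormalization constants.

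\begin{corollary}[Sample complexity]\label{cor:samples}
Let $u_0$ be a random element of $\cG_0$, and let $q\in(0,1)$. Observe $n$ independent copies of $(c_J^x(u_0),c_J(\eta),u|_{[0,T_R]})$. Let $\widehat\Psi\in\mathcal H_\eps$ minimize the number of samples on which the error exceeds $\eps$. If
\[
 n\ge C\big(\eps^{-\kappa}+\log(1/q)\big),
\]
then, with probability at least $1-q$ over the observations, $\PP(\err(\widehat\Psi(u_0,\eta))>\eps)\le2p$ for a new sample. The constant $C$ is independent of $\eps$, $q$ and the law of $u_0$.
\end{corollary}

\begin{proof}
Since $2\nu/\rho\le\kappa$, we have $\log|\mathcal H_\eps|\le CJ^2\delta^{-\nu}\le C\eps^{-\kappa}$. By Hoeffding's inequality, all empirical failure rates are within $p/2$ of their means, except with probability at most $2|\mathcal H_\eps|e^{-np^2/2}\le q$. By Theorem~\ref{thm:main}, some element of $\mathcal H_\eps$ has failure probability at most $p$.
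\end{proof}

\subsection{Lower bounds}

At small scales, the solution is close to a multiple of the solution of the linear equation. An approximation of $u$ must therefore reproduce many nondegenerate Gaussian coordinates.

\begin{theorem}\label{thm:lower}
Consider case (A). Assume that the components of $\eta$ are independent and satisfy $\E|\widehat\eta_j(\lambda)|^2\asymp\la^{4-2\alpha-D}$. Fix $u_0\in\cG_0$ with $\sigma(u_0(x_0))\ne0$ for some $x_0$, and let $R>\|u_0\|_{\cC_x^{b_0}}$. For every $p>0$ there are $c,\eps_0>0$ with the following property. Let $\eps<\eps_0$, and let $\widehat u$ be a random continuous function with $\PP(\err(\widehat u)\le\eps)\ge p$. Suppose that either
\begin{enumerate}
\item[(i)] $\widehat u$ is a measurable function of $N$ linear measurements of $\eta$, which may be chosen adaptively; or
\item[(ii)] $\widehat u$ takes values in a fixed linear space of dimension $N$.
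\end{enumerate}
Then $N\ge c\,\eps^{-(d+2)/\alpha}$. In particular, this bounds from below the number of measurements, the number of trunk functions, and the size of any network \eqref{eq:onet} with this accuracy.
\end{theorem}

\begin{proof}
We may assume that the first row $\sigma_*$ of $\sigma(u_0(x_0))$ is nonzero. Write $u_1$ and $\sigma_1$ for the first component of $u$ and the first row of $\sigma$. Let $X=(\partial_t-\Delta+1)^{-1}\eta$ on $\Lambda_T$.

\medskip\noindent\textbf{Step 1: Gaussian coordinates.}
Fix a smooth $\psi\ne0$, supported in the unit parabolic ball and orthogonal to the affine functions of $x$. Given $n$ disjoint parabolic balls of small radius $r$ and centers $z_i$, let $\psi_i$ be the $L^1$-preserving rescalings of $\psi$ to these balls. Put
\[
 G_i=r^{-\alpha}\langle X,\psi_i\rangle,\qquad H_i=\sigma_*\cdot G_i .
\]
We have $\E|\widehat X_j(\lambda)|^2\asymp\la^{-2\alpha-D}$ and $|\widehat\psi_i(\lambda)|\le C\min\{1,(r\la)^2\}$. Summing over $\lambda$ gives $\E|G_i|^2\le C$.

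For $x\in\R^n$, let $g=\sum x_i\psi_i$ and $s=\alpha+D/2$. The supports are disjoint, so $\|g\|_{L^2}^2\asymp r^{-D}|x|^2$. For the same reason, the parabolic Sobolev norms satisfy $\|g\|_{H^s}\le Cr^{-s}\|g\|_{L^2}$, first for even integer orders and then by interpolation. Since $\|g\|_{L^2}^2\le\|g\|_{H^s}\|g\|_{H^{-s}}$, we obtain
\begin{equation}\label{eq:cov}
 \operatorname{Var}(x\cdot H)\ge cr^{-2\alpha}\|g\|_{H^{-s}}^2\ge cr^{-2\alpha+2s-D}|x|^2=c_1^2|x|^2 .
\end{equation}
These constants do not depend on the balls.

\medskip\noindent\textbf{Step 2: comparison with the solution.}
Let $\vartheta>0$. By continuity of $u$, there is a deterministic closed cylinder $Q\subset(0,T)\times\T^d$ near $(0,x_0)$ for which the following event has probability at least $1-p/4$: the cylinder lies before $T_R$ and inside the first fixed point interval, and $|\sigma_1(u)-\sigma_*|\le\vartheta$ on $Q$. Choose $n\ge c_Qr^{-D}$ disjoint balls in $Q$.

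The fixed point equation shows that $U(z)$ equals $\sigma(u(z))\mathcal I\Xi$, plus a polynomial that is affine in $x$, plus trees of degree at least $2a_0$. Moreover, $X-K*\eta\in\cC^{a_0+2}$. The reconstruction theorem therefore shows that, on this event, $Y_i=r^{-\alpha}\langle u_1,\psi_i\rangle$ satisfies
\[
 |Y_i-H_i|\le\vartheta|G_i|+C(\omega)\,r^{\min\{2a_0,\gamma\}-\alpha},
\]
where $C(\omega)<\infty$ does not depend on $r$ or $i$. The exponent is positive. By Markov's inequality, $\sum|G_i|^2\le Cn/p$ with probability at least $1-p/4$. Take $\vartheta$ to be a small multiple of $c_1\sqrt p$. For all small $r$, we then have $|Y-H|\le c_1\sqrt n/8$ with probability at least $1-3p/4$.

Define $\widehat Y_i=r^{-\alpha}\langle\widehat u_1,\psi_i\rangle$, and choose $r$ by $\|\psi\|_{L^1}\eps r^{-\alpha}=c_1/8$. The assumed accuracy gives
\begin{equation}\label{eq:close}
 \PP\big(|\widehat Y-H|\le c_1\sqrt n/4\big)\ge p/4 .
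\end{equation}

\medskip\noindent\textbf{Step 3: dimension count.}
Suppose that $N\le n/2$. In case (i), condition on the measurements. Then $\widehat Y$ is fixed. The vector $H$ remains Gaussian, and its covariance changes by a matrix of rank at most $N$. For adaptive measurements, this follows by conditioning one step at a time; see \cite{TWW}. So \eqref{eq:cov} persists on a subspace of dimension at least $n/2$. In case (ii), there is a fixed subspace of dimension at least $n/2$ orthogonal to all values of $\widehat Y$.

In either case, project onto this subspace. Anderson's inequality bounds the probability in \eqref{eq:close} by $\PP(\chi^2_{\lceil n/2\rceil}\le n/16)$, which tends to zero as $n\to\infty$. Hence $N>n/2\ge c\eps^{-D/\alpha}$ for small $\eps$. The assertion about size follows because a network of size $N$ reads at most $N$ inputs.
\end{proof}

\section{Generalized KPZ equations with space--time white noise}\label{sec:kpz}

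For $d=1$, condition \eqref{eq:variance} prevents us from lowering $a$ below $1/4$. For white noise, Theorem~\ref{thm:main} therefore gives the exponent $12$, while Theorem~\ref{thm:lower} gives $6$. We close this gap by differentiating with respect to the discarded part of the noise. That part then occurs at most once in each tree, and it can be given a much lower degree.

\begin{theorem}\label{thm:kpz}
Let $d=1$, let $\eta$ be space--time white noise, and let $f,\sigma$ be as in case (A), with $\alpha=1/2$. Then Proposition~\ref{prop:reduce}, Theorem~\ref{thm:main} and Corollary~\ref{cor:samples} hold with $\rho_*=1/2$. Thus networks of depth $O(\log^2(e/\eps))$ and size $O(\eps^{-6-\kappa})$ achieve \eqref{eq:intro}. Under the conditions on $u_0$ and $R$ in Theorem~\ref{thm:lower}, size $c\eps^{-6}$ is necessary.
\end{theorem}

\begin{proof}
The number $\rho_*$ enters the upper bounds only through Proposition~\ref{prop:reduce}, so it suffices to prove that proposition for a given $\rho<1/2$.

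\medskip\noindent\textbf{Step 1: exponents.}
Choose an irrational $a'\in(0,1/2-\rho)$. Take $a<1/2$, with $1,a,a'$ rationally independent, so close to $1/2$ that $a>a'$ and
\begin{equation}\label{eq:gap}
 a+a'>\tfrac12,\qquad na-2+j\notin[0,a-a']\quad\text{for all integers }n\ge1,\ j\ge0 .
\end{equation}
This is possible because only finitely many pairs $(n,j)$ matter, and at $a=1/2$ the numbers $na-2+j$ are multiples of $1/2$. Take $0<b<\min\{a',b_0\}$, so that $\alpha-b>\rho$. Replace $f$ by the drift given by Lemma~\ref{lem:change} for $(a,b)$.

\medskip\noindent\textbf{Step 2: the linearized equation.}
For $\theta\in[0,1]$, put
\[
 \zeta_J=\delta^{-\rho}(P_{J+1}-P_J)\eta,\qquad \eta_J^\theta=P_J\eta+\theta\delta^\rho\zeta_J .
\]
Let $u^\theta$ solve the BPHZ renormalized equation driven by $\eta_J^\theta$, with initial value $u_0$. Then $u^0=u_J$ and $u^1=u_{J+1}$. This is a classical equation whose coefficients are smooth in $\theta$. Set $w=\delta^{-\rho}\partial_\theta u^\theta$, and consider the system formed by \eqref{eq:spde}, with noise $\eta_J^\theta$, and
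\begin{equation}\label{eq:lin}
 (\partial_t-\Delta)w=D_uf\,w+D_{\nabla u}f\,\nabla w+(D\sigma\,w)\,\eta_J^\theta+\sigma\,\zeta_J,\qquad w(0)=0 .
\end{equation}
Give the symbol $\Xi'$ of $\zeta_J$ the degree $a'-2$. Use a separate edge type for $w$, and allow each node in the equation for $w$ at most one edge of type $w$ or $\Xi'$. Then each tree contains $\Xi'$ at most once. Every tree other than a noise has degree at least $a+a'-2>-3/2$, so \eqref{eq:variance} holds. The right sides of the system have degree at least $a'-2$ and weight $2b-2$ at the initial time. Thus Proposition~\ref{prop:known} applies with $\gamma>2-a'$. The proof of Lemma~\ref{lem:noise} also applies, with one exponent for each noise.

We claim that $(u^\theta,w)$ solves the BPHZ renormalization of this system. For $\theta'\ne\theta$, the pair $(u^\theta,u^{\theta'})$ solves the renormalization of two copies of \eqref{eq:spde}, with all noises of degree $a-2$. The constants $c(\tau)$ are multilinear in the noises, and the $\Upsilon_\tau$ are tensor contractions. So \eqref{eq:ren} is covariant under linear changes of the unknowns and of the noises. Pass to the unknowns $u^\theta$ and $\delta^{-\rho}(u^{\theta'}-u^\theta)/(\theta'-\theta)$ and to the noises $\eta_J^\theta,\zeta_J$. Letting $\theta'\to\theta$ with $J$ fixed gives the renormalization of \eqref{eq:lin}, but with $\Xi'$ of degree $a-2$.

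Only trees with at most one $\Xi'$ contribute to this equation. By \eqref{eq:degree} and \eqref{eq:gap}, lowering the degree of $\Xi'$ to $a'-2$ changes the sign of none of their degrees. Their constants, which are determined by the vanishing of expectations on negative trees, are therefore unchanged. This proves the claim.

\medskip\noindent\textbf{Step 3: uniform bounds.}
For $a'<a_1'<1/2-\rho$, we have $[\zeta_J]_{a'_1}\le C\delta^{1/2-\rho-a_1'}$. By Lemma~\ref{lem:noise}, there is a $c>0$ such that the models of $(\eta_J^\theta,\zeta_J)$ and of $(P_{J+1}\eta,0)$ are within $O(\delta^{2c})$ of the model of $(P_J\eta,0)$. This holds in every moment, with the supremum over $\theta$ inside the expectation. Sum over $J$. On an event of probability at least $1-p$, all these models are bounded by a constant and $\sup_\theta\tn{Z(\eta_J^\theta);Z}\le C\delta^c$.

On this event, the induction in the proof of Proposition~\ref{prop:reduce} shows that $u^\theta$ exists and is bounded in $\cC^b_x$ on $[0,T_R]$. The bound is uniform in $\theta$, $u_0\in\cG_0$ and large $J$. Now apply Proposition~\ref{prop:known}(ii) to the system. On an interval of fixed length starting at $s\le T_R$, it gives $\|w(t)\|_{\cC^b_x}\le B'$ whenever $\|w(s)\|_{\cC^b_x}\le1$. The renormalized equation for $w$ is affine, so in general
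\[
 \|w(t)\|_{\cC^b_x}\le B'\big(1+2\|w(s)\|_{\cC^b_x}\big).
\]
A fixed number of such intervals covers $[0,T_R]$. Hence $w$ is uniformly bounded there, and integration in $\theta$ gives
\[
 \sup_{t\le T_R}\|u_{J+1}(t)-u_J(t)\|_{\cC^b_x}\le C2^{-J\rho}.
\]
Since $u_J\to u$, summing this estimate proves Proposition~\ref{prop:reduce} for $\rho$. The lower bound is Theorem~\ref{thm:lower} with $d=1$ and $\alpha=1/2$.
\end{proof}

\end{document}
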